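# A Short Convergence Proof for Iterative Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem for *iterative inversion*, the algorithm of Leibovich et al. (2023) that learns an inverse function by repeatedly regressing on its own samples. The original proof controls the steps taken by the mean input, which requires inverting the regression matrix and handling a contraction factor that depends on the iterate. We follow the error of the mean output instead. It obeys a single linear inequality with constant coefficients, obtained from the fundamental theorem of calculus, and the theorem follows by summing a geometric series. The same argument gives a linear rate and a bound at every iteration, under a weaker condition and with a radius that is never larger.

## 1. Introduction

Many problems in control amount to inverting a function that can only be evaluated. Given an unknown map $\mathcal F$, say from action sequences to trajectories, and targets $y_1,\dots,y_M$, one wants inputs with

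$$\mathcal F(x_i)\approx y_i,\qquad i=1,\dots,M.$$

Regression is a natural tool, but the outputs observed at first may lie far from the targets. Leibovich et al. (2023) address this by *iterative inversion*: fit an inverse to the current samples, apply it to the targets to get new inputs, and fit again. Their main theorem says that if $\mathcal F$ is close to linear and the fits are accurate, then from any initialization the mean output comes close to the mean target.

Their proof compares consecutive steps of the mean input, although the theorem concerns the mean output. Most of the work goes into passing between these two quantities. We avoid that passage by writing a recursion for the output error $r_n$ itself:

$$\|r_{n+1}\|\le q\,\|r_n\|+2\lambda. \tag{1}$$

Here $q<1$ and $\lambda$ are constants supplied by the assumptions. Recursions of this type are standard in iterative learning control (see Section 3). Our contribution is to show that one of them yields the entire theorem, with its original constants, in a few lines.

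## 2. Iterative Inversion

We first recall the algorithm and the four assumptions of Leibovich et al. (2023), and then state the convergence results. All proofs are in Appendix A.

Points of $\mathbb R^K$ are row vectors, and matrices act on the right. Fix any norm on row vectors, and give matrices the induced norm $\|A\|=\sup_{\|v\|=1}\|vA\|$. Thus $\|vA\|\le\|v\|\|A\|$, $\|AB\|\le\|A\|\|B\|$ and $\|I\|=1$. A matrix norm induced by the action on columns is also of this form, with the dual norm on rows.

> **Algorithm 1: Iterative Inversion** (Leibovich et al., 2023)
>
> **Input:** targets $y_1,\dots,y_M$, a family of maps $\mathcal G_\theta$, a loss $\mathcal L$, and a parameter $\theta_0$.
>
> For $n=0,1,2,\dots$:
> 1. Set $x_i^n=\mathcal G_{\theta_n}(y_i)$ for each $i$.
> 2. Evaluate $\mathcal F(x_i^n)$ for each $i$.
> 3. Choose $\theta_{n+1}$ minimizing $\frac1M\sum_i\mathcal L\big(\mathcal G_\theta(\mathcal F(x_i^n)),\,x_i^n\big)$.

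The analysis concerns ordinary least squares with an intercept.

**Assumption 1.** The maps $\mathcal G_\theta$ are the affine maps $y\mapsto yB+b$, and $\mathcal L$ is the squared Euclidean distance.

Write $\mathcal G_{\theta_{n+1}}(y)=yB_n+b_n$ for the map fitted at iteration $n$. The original paper denotes $B_n$ by $\tilde J_n^{-1}$ and expresses it through a pseudoinverse, a formula we will not need. Let $\overline{X^n}$, $\overline{\mathcal F(X^n)}$ and $\overline Y$ be the averages over $i$ of $x_i^n$, $\mathcal F(x_i^n)$ and $y_i$. The quantity to be bounded is the *residual*

$$r_n\equiv\overline{\mathcal F(X^n)}-\overline Y .$$

Leibovich et al. observed that the mean input makes an approximate Newton step,

$$\overline{X^{n+1}}-\overline{X^n}=-r_nB_n. \tag{2}$$

We derive this in Appendix A.1. The next two assumptions concern $\mathcal F$.

**Assumption 2.** $\mathcal F:\mathbb R^K\to\mathbb R^K$ is a $C^1$ bijection with a $C^1$ inverse.

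Let $J(x)$ be its Jacobian, so that $\mathcal F(x+h)=\mathcal F(x)+hJ(x)+o(\|h\|)$.

**Assumption 3.** For all $x,x'\in\mathbb R^K$,

$$\|J(x)-J(x')\|\le\gamma,\qquad \|J(x)\|\le\zeta,\qquad \|J(x)^{-1}\|\le\beta .$$

The last assumption limits how far (2) is from an exact Newton step.

**Assumption 4.** For every $n$,

$$\big\|\overline{\mathcal F(X^n)}-\mathcal F(\overline{X^n})\big\|\le\lambda
\qquad\text{and}\qquad
B_n=J(\overline{X^n})^{-1}(I+\Delta_n),$$

where $\|\Delta_n\|\le\delta<1/(\zeta\beta)$.

**Theorem 1.** *Under Assumptions 1–4, inequality (1) holds for all $n$ with $q\equiv\beta(\gamma+\delta\zeta)$. Consequently, if $q<1$, then for all $n$,*

$$\|r_n\|\le q^n\|r_0\|+\frac{2\lambda}{1-q}.$$

Each term in (1) has a direct meaning. A Newton step would remove the whole residual if $\mathcal F$ were affine. The variation of the Jacobian leaves a fraction of at most $\beta\gamma$, and the error in the fitted slope leaves a further $\beta\delta\zeta$. Exchanging $\mathcal F$ with the average costs $\lambda$ at each end of the step.

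The main theorem of the original paper follows by comparing constants.

**Theorem 2** (Leibovich et al., 2023, Theorem 2). *Under Assumptions 1–4, set*

$$\mu\equiv\frac{\zeta^2\beta\delta}{1-\zeta\beta\delta},$$

*suppose that $\beta(1+\delta)(\gamma+\mu)<1$, and set*

$$\rho\equiv\frac{2\lambda\beta(1+\delta)(\mu+\zeta)}{1-\beta(1+\delta)(\mu+\gamma)}.$$

*Then each $\epsilon>0$ admits a finite $k$ with $\big\|\overline{\mathcal F(X^k)}-\overline Y\big\|\le\rho+\epsilon$.*

Our proof gives this conclusion for *all* sufficiently large $k$, so the mean output eventually stays in the ball. The following example compares the constants in the two theorems.

**Example 1.** Let $K=1$ and $1\le\mathcal F'\le 3/2$, so that we may take $\beta=1$, $\zeta=3/2$ and $\gamma=1/2$. Theorem 2 requires $3\delta^2+7\delta<1$, or roughly $\delta<0.135$, while Theorem 1 requires $\delta<1/3$. At $\delta=0.1$, the radius in Theorem 2 is $220\lambda/9\approx24.4\lambda$, and the radius in Theorem 1 is $40\lambda/7\approx5.7\lambda$.

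## 3. Related Work

The algorithm, its interpretation (2) as a Newton step, and Theorem 2 are due to Leibovich et al. (2023). Their proof (Appendix A.3 of that paper) is the only earlier one we know of, and it adapts an iterated-contraction argument of Ortega and Rheinboldt (1970, 12.3.3). It proceeds as follows:

1. A spectral radius bound shows that $B_n$ is invertible.
2. A perturbation theorem for matrix inverses gives $\|B_n^{-1}-J(\overline{X^n})\|\le\mu$.
3. Bounds on $B_n$ and $B_n^{-1}$ convert residuals into steps and back.
4. A mean value estimate bounds the ratio of consecutive steps by a function of $\|r_n\|$.
5. The radius $\rho$ is found as the point where this function equals one, and a case distinction finishes the proof.

Of these, we keep only a mean value estimate, which we prove directly. The saving comes from the direction in which (2) is used. A recursion for the steps must recover the residual from the step, and so needs $B_n^{-1}$. A recursion for the residuals uses (2) as it stands.

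In iterative learning control (Arimoto et al., 1984), it is customary to multiply the tracking error at each trial by the identity minus the product of a learning gain and a system gain. Xu and Tan (2002; 2003) develop this contraction method for nonlinear systems and Newton-type gains, and Meng and Moore (2020) treat disturbances that change between trials. Devasia (2017, Eq. 2.10) gives the recursion for linear systems, and applies it to models learned from the trial data. We borrow this technique: Equation (3) below is such a recursion, with the regression slope as the learning gain.

In numerical analysis, Dembo et al. (1982) measure the quality of an inexact Newton step by its relative residual. Kelley (1995) and Tisseur (2001) study errors in the function and the Jacobian. Kjelgaard Mikkelsen et al. (2023, Theorem 1) consider a multiplicative error in the Newton step, and their bound contains the analogue of our term $\beta\delta\zeta$. Their analysis is local and bounds the distance to the root, whereas Assumption 3 permits a global bound on the residual. No result from these works is needed in our proof.

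## 4. Discussion

The convergence theorem for iterative inversion rests on two elementary facts. A least-squares fit passes through the means of its data, and an increment of $\mathcal F$ is the increment of its argument times an averaged Jacobian. Together they give a linear recursion for the residual. The constants $\mu$ and $\rho$ play no part in that recursion, and enter only when we recover the original statement.

Like the original theorem, our bound concerns the mean output and takes the accuracy of the regression (Assumption 4) as given. It does not address individual outputs or nonlinear regressors.

## A. Proofs

### A.1. Proof of Equation (2)

The gradient of the squared loss with respect to $b$ vanishes at the minimizer, so $\overline{X^n}=\overline{\mathcal F(X^n)}B_n+b_n$. Averaging $x_i^{n+1}=y_iB_n+b_n$ over $i$ gives $\overline{X^{n+1}}=\overline YB_n+b_n$. Subtract the first identity from the second. $\square$

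### A.2. Proof of Theorem 1

Put $J_n\equiv J(\overline{X^n})$ and $e_n\equiv\overline{\mathcal F(X^n)}-\mathcal F(\overline{X^n})$, and let

$$A_n\equiv\int_0^1J\big((1-t)\overline{X^n}+t\,\overline{X^{n+1}}\big)\,dt .$$

By the fundamental theorem of calculus and (2),

$$\mathcal F(\overline{X^{n+1}})-\mathcal F(\overline{X^n})=\big(\overline{X^{n+1}}-\overline{X^n}\big)A_n=-r_nB_nA_n .$$

Since $r_n=\mathcal F(\overline{X^n})+e_n-\overline Y$, this reads

$$r_{n+1}=r_n(I-B_nA_n)+e_{n+1}-e_n. \tag{3}$$

As $A_n$ is an average of Jacobians, Assumption 3 gives $\|J_n-A_n\|\le\gamma$ and $\|A_n\|\le\zeta$. Substituting $B_n=J_n^{-1}(I+\Delta_n)$ from Assumption 4,

$$\|I-B_nA_n\|=\big\|J_n^{-1}(J_n-A_n-\Delta_nA_n)\big\|\le\beta(\gamma+\delta\zeta)=q .$$

Assumption 4 also gives $\|e_n\|,\|e_{n+1}\|\le\lambda$, so taking norms in (3) proves (1). If $q<1$, iterating (1) yields

$$\|r_n\|\le q^n\|r_0\|+2\lambda\sum_{j=0}^{n-1}q^j\le q^n\|r_0\|+\frac{2\lambda}{1-q}. \qquad\square$$

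### A.3. Proof of Theorem 2

We have $\beta\zeta\ge\|J_0^{-1}J_0\|=1$ and $0<1-\zeta\beta\delta\le1$, so $\mu\ge\zeta^2\beta\delta\ge\delta\zeta$. Hence

$$q\le\beta(1+\delta)(\gamma+\mu)<1
\qquad\text{and}\qquad
1\le\beta(1+\delta)(\mu+\zeta).$$

Together these give $2\lambda/(1-q)\le\rho$. By Theorem 1, $\|r_k\|\le q^k\|r_0\|+\rho$, which is at most $\rho+\epsilon$ for all sufficiently large $k$. $\square$
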